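# Nonlinear No-Regret Guarantees and the Equilibria They Cannot Rule Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwald and Jafari showed that no-regret learning against linear maps establishes nothing tighter than correlated equilibrium, and asked whether nonlinear maps can do better. Two characterizations are given here, both for finite games. First, their equilibrium inequalities are extended to an arbitrary set Φ of continuous maps. An agent can guarantee these inequalities for every reward function iff the maps are affine on some convex set that contains a fixed point of each of their mixtures. If the inequalities also imply no-external-regret, then every map is linear. Second, maps are replaced by arbitrary approachable conditions on the empirical distribution of play that imply no-external-regret. Such conditions can rule out correlated equilibria. For generic rewards, the distributions that none of them rules out are exactly the *nested equilibria*, in which each player's actions can be ordered so that each is a best reply to its own conditional belief and to all earlier ones. In two-player games, every nested equilibrium has a Nash equilibrium among its conditional beliefs. Yet nested equilibria can lie outside the convex hull of the Nash equilibria, and in general no single guarantee rules out all the distributions that are not nested.

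## 1 Introduction

Suppose an agent plays the same game many times, against opponents about whom it knows nothing. Although the agent cannot dictate the outcome, it can make promises about the long-run record of play. It can promise that no fixed action would have earned more than it did, which is no-external-regret. It can even promise that no rule for replacing its actions by others would have earned more, which is no-internal-regret. We call such a promise a *guarantee*. When each player of a game keeps a guarantee, play converges to a solution concept, namely the set of joint distributions consistent with all the guarantees.

Greenwald and Jafari [9] attached a guarantee, Φ-no-regret, and a solution concept, Φ-equilibrium, to every finite set Φ of linear maps on an agent's mixed actions. They found that no-internal-regret is the strongest of these guarantees, so that correlated equilibrium is the tightest of these concepts. They closed by asking whether nonlinear maps would lead to tighter ones.

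Nonlinear maps have since been studied extensively, with the map applied to the mixed action of each round [8, 12, 17]. That kind of regret does not refine correlated equilibrium in a finite game. Players who follow a sequence of pure actions whose frequencies tend to a correlated equilibrium have no regret against any map. There is, however, another extension. The definition of Φ-equilibrium in [9] applies a map to the agent's conditional distribution given each action of the opponents. For nonlinear maps, this does yield a much tighter concept. With two players and all continuous maps, only mixtures of Nash equilibria remain (Proposition 3).

Our first result determines which of these concepts can be learned. The inequalities for a set Φ of continuous maps can be guaranteed, for all reward functions, iff there is a convex set of mixed actions on which all the maps are affine and in which each mixture of them has a fixed point (Theorem 4). Consequently, no set containing a nonlinear continuous map can be learned together with no-external-regret.

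Our second result concerns the question behind that of [9]: how much can *any* no-regret guarantee prove about play? We allow every closed condition on the empirical distribution that the agent can enforce and that implies no-external-regret. The condition need not be convex, and it may be tailored to the game. Call a distribution *nested* if the agent's actions can be listed so that each is a best reply to its own conditional belief and to the beliefs of all earlier actions. We exhibit a guarantee under which the agent strictly outperforms every fixed action unless play is nested (Theorem 2). Conversely, for generic rewards, no no-regret guarantee excludes any nested distribution (Theorem 3). It follows that, for generic rewards, the solution concepts obtainable in this way have exactly the nested equilibria in common (Theorem 5).

The closest earlier result is due to Arunachaleswaran, Collina, and Schneider [2]. They show, under the same genericity assumption, that every *convex* no-regret guarantee contains all distributions with no internal regret. We remove convexity, and the answer changes. One nonconvex guarantee is well known: external regret can be held at exactly zero [10, 18]. Anagnostides et al. [1] prove that optimistic mirror descent, when used by both players of a bimatrix game, yields either an approximate Nash equilibrium or negative regret. Theorem 2 has a similar flavor, but it holds against arbitrary opponents. Our results concern what guarantees imply. Whether particular uncoupled dynamics reach Nash equilibrium in self-play is a separate question [7, 11].

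The paper proceeds as follows. Section 2 collects the facts about approachability that we need. Section 3 identifies the distributions common to all no-regret guarantees. Section 4 characterizes the learnable sets of nonlinear maps. Section 5 draws the consequences for equilibrium.

## 2 Approachability

An agent has a finite set of actions $A$, and its opponents have a finite set of joint actions $A'$. Moves are simultaneous, and both sides observe past play. Let $z_t \in \Delta(A \times A')$ denote the empirical distribution of play through time $t$. We write $q \otimes p$ for the product of $q \in \Delta(A)$ and $p \in \Delta(A')$, $\delta_a$ for the point mass at $a$, $|\cdot|$ for the $\ell_1$ norm, and $d$ for Euclidean distance.

**Definition 1.** *A closed set $S \subseteq \Delta(A \times A')$ is* approachable, *or is a* guarantee, *iff the agent has a learning algorithm with the following property. For all $\epsilon > 0$ there exists $t_0$ such that, against every strategy of the opponents, with probability at least $1-\epsilon$, $d(z_t, S) < \epsilon$ for all $t \ge t_0$.*

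This is Blackwell's notion [4], with the outcome itself as the vector payoff. A nonempty closed set $B \subseteq \Delta(A\times A')$ is a *B-set* iff for every distribution $z$ there exist a point $\pi \in B$ nearest to $z$ and $q \in \Delta(A)$ such that
$$(z - \pi)\cdot(q \otimes p - \pi) \le 0 \quad \text{for all } p \in \Delta(A'). \tag{1}$$

**Theorem 1 (Blackwell [4]; Hou [13]; Spinat [16]).** *A closed set is approachable iff it contains a B-set.*

This theorem lets us dispense with probabilities. A *rule* chooses $q_t \in \Delta(A)$ as a function of $p_1, \ldots, p_{t-1} \in \Delta(A')$. Its *average* at time $t$ is $x_t = \frac1t \sum_{s \le t} q_s \otimes p_s$.

**Lemma 1.** *A closed set $S$ is approachable iff there exist a rule and a constant $C$ such that $d(x_t, S) \le C/\sqrt t$, for all $t$ and all sequences $p_1, p_2, \ldots$*

*Proof.* Suppose $S$ contains a B-set $B$, and choose $q_t$ by Equation 1, with $z = x_{t-1}$ and $x_0$ arbitrary. Since $t(x_t - \pi) = (t-1)(x_{t-1} - \pi) + (q_t \otimes p_t - \pi)$,
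$$t^2 d(x_t, B)^2 \le (t-1)^2 d(x_{t-1}, B)^2 + 2. \tag{2}$$
Summing gives the bound. Conversely, given a rule, let $p_t$ be the point mass at the opponents' action, and draw the agent's action from $q_t$. Then $t(z_t - x_t)$ is a martingale with bounded increments. Azuma's inequality and a union bound over $t \ge t_0$ give Definition 1. ∎

Because a rule is deterministic, the bound holds even when $p_t$ is chosen with knowledge of $q_t$. We use this in our impossibility proofs. To construct algorithms, we may reverse the order of moves. A *rule with foresight* chooses $q_t$ as a function of $p_1, \ldots, p_t$. The next lemma is the response-based method of Bernstein and Shimkin [3], which is a form of Krasovskii and Subbotin's control with a guide [15].

**Lemma 2.** *If some rule with foresight keeps its average in a closed set $S$, at all times and for all sequences, then $S$ is approachable.*

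*Proof.* Alongside the real play $(q_t, p_t)$, the agent maintains an imaginary play $(q_t^*, p_t^*)$. Let $E_t = \sum_{s \le t} (q_s \otimes p_s - q_s^* \otimes p_s^*)$. At time $t$, let $(q_t, p_t^*)$ be a saddle point of $E_{t-1} \cdot (q \otimes p)$, with $q$ minimizing. Let $q_t^*$ be the response of the rule with foresight to $p_1^*, \ldots, p_t^*$. Then
$$E_{t-1}\cdot(q_t \otimes p_t) \le E_{t-1}\cdot(q_t \otimes p_t^*) \le E_{t-1}\cdot(q_t^* \otimes p_t^*).$$
Hence $E_t \cdot E_t \le E_{t-1} \cdot E_{t-1} + 2$. The imaginary average lies in $S$, so $d(x_t, S) \le \sqrt{2/t}$, and Lemma 1 applies. ∎

## 3 No-Regret Learning

Fix a reward function $r : A \times A' \to [0,1]$. For $m \in \mathbb{R}_+^{A'}$, let $r(b,m) = \sum_y m(y)\, r(b,y)$, and define the *loss* of action $b$ by
$$\ell(b,m) = \max_c r(c,m) - r(b,m).$$
The loss is subadditive and positively homogeneous in $m$. It vanishes iff $b$ is a best reply to $m$.

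Given a distribution $z$, let $z_a = z(a,\cdot)$ denote its $a$th row. Up to scale, $z_a$ is the agent's belief conditional on playing $a$. The *surplus* of $z$ is the negative of its external regret:
$$\sigma(z) = \sum_a r(a, z_a) - \max_b \sum_a r(b, z_a).$$

**Definition 2.** *A* no-regret guarantee *is an approachable set on which $\sigma \ge 0$.*

No-external-regret and no-internal-regret are both examples. We now describe the distributions that turn out to belong to all of them.

**Definition 3.** *Let*
$$\nu(z) = \min_{\preceq}\ \max_{a \preceq b}\ \ell(b, z_a),$$
*where $\preceq$ ranges over the linear orders on $A$. The distribution $z$ is* nested *iff $\nu(z) = 0$.*

Actions that are never played can be placed first in the order. Thus, $z$ is nested iff the actions that are played can be listed as $a_1, \ldots, a_k$ so that $a_j$ is a best reply to $z_{a_i}$ whenever $i \le j$. In that case $a_k$ is a best reply to every row, so $\sigma(z) = 0$.

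**Theorem 2.** *For every reward function $r : A \times A' \to [0,1]$, both of the following sets are no-regret guarantees:*
$$S^{0} = \{z \mid \sigma(z) = 0\}, \qquad S^{+} = \{z \mid \sigma(z) \ge \nu(z)^2/4\}.$$

The claim about $S^0$ is known [10, 18], and we include its short proof.

*Proof.* We construct rules with foresight and apply Lemma 2. Let $\ell_t(b) = \ell(b, p_t)$, extended linearly to mixed actions, and define
$$G_t(b) = \sum_{s \le t} \ell_s(b), \qquad g_t = \min_b G_t(b), \qquad \theta_t = g_t - g_{t-1} \in [0,1].$$
By the definition of the surplus,
$$t\,\sigma(x_t) = g_t - \sum_{s \le t} \ell_s(q_s). \tag{3}$$
Let $b_t$ minimize $G_t$, and let $c_t$ be a best reply to $p_t$. As in the "be the leader" argument of Kalai and Vempala [14],
$$0 = \ell_t(c_t) \le \ell_t(b_t) \le \theta_t \le \ell_t(b_{t-1}).$$

For $S^0$, mix $c_t$ and $b_{t-1}$ so that $\ell_t(q_t) = \theta_t$. By Equation 3, $\sigma(x_t) = 0$ at all times.

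For $S^+$, play $q_t = (1-\theta_t)\delta_{b_t} + \theta_t \delta_{c_t}$. Then $\ell_t(q_t) \le \theta_t - \theta_t^2$. By Equation 3 and the Cauchy–Schwarz inequality,
$$\sigma(x_t) \ge \frac1t \sum_{s \le t} \theta_s^2 \ge (g_t/t)^2 .$$
It remains to show that $\nu(x_t) \le 2g_t/t$. Let $\tau(a)$ be the last time $s \in \{1,\ldots,t\}$ at which $b_s = a$, or $0$ if there is none. Order the actions by increasing $\tau$. If $a \preceq b$, then $b_s = a$ only at times $s \le \tau(b)$. Moreover, $G_{\tau(b)}(b) = g_{\tau(b)} \le g_t$. Therefore, by subadditivity,
$$t\,\ell(b, (x_t)_a) \le \sum_{s \le t} q_s(a)\,\ell_s(b) \le G_{\tau(b)}(b) + \sum_{s \le t}\theta_s \le 2 g_t. \qquad ∎$$

For the converse, we need the assumption made in [2]. Call $r$ *regular* iff every action that is a best reply to some belief is the unique best reply to some belief. Almost every reward function is regular. Indeed, regularity fails at $a$ only if $\max_p \min_{b \ne a} (r(a,p) - r(b,p)) = 0$, and adding a constant to $r(a,\cdot)$ shifts this value by that constant. Some assumption is necessary, since an agent can always avoid one of two duplicate actions.

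**Theorem 3.** *If $r$ is regular, then every no-regret guarantee contains every nested distribution. More generally, there is a constant $C$, depending only on $r$, with the following property. If $z$ is nested and uses $k$ of the agent's actions, and if $S$ is approachable with $\sigma \ge -\epsilon$ on $S$, where $0 \le \epsilon \le 1$, then $d(z,S) \le C\epsilon^{1/(k+1)}$.*

A slightly perturbed belief forces a no-regret learner to play a chosen best reply [2, 6]. We use this device $k$ times in succession. Each perturbation is much larger than the one before, so that the surplus the agent has gathered is too small to help it resist.

*Proof.* List the actions played in $z$ as $a_1, \ldots, a_k$, in nested order. Write $z_{a_j} = \lambda_j \beta_j$, with $\beta_j \in \Delta(A')$. By regularity, there are beliefs $u_j$ against which $a_j$ beats every other action by at least some $\kappa > 0$ that depends only on $r$. Fix $\gamma \in (0,1]$, and define
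$$\gamma_j = \gamma^{k+1-j}, \qquad \beta_j' = (1-\gamma_j)\beta_j + \gamma_j u_j.$$
Against $\beta_j'$, action $a_j$ has loss zero, and every other action has loss at least $\kappa\gamma_j$. For $i < j$, nestedness gives $\ell(a_j, \beta_i') \le \gamma_i \le \gamma\gamma_j$.

Take a rule for $S$ from Lemma 1. For $j = 1, \ldots, k$ in turn, the opponents play $\beta_j'$ for $\lfloor \lambda_j T \rfloor$ rounds. Let $t_j$ be the time at which phase $j$ ends, and let $e_j$ be the sum of $1 - q_t(a_j)$ over this phase. Since $\sigma$ is Lipschitz, $t_j \sigma(x_{t_j}) \ge -\epsilon T - O(\sqrt T)$. On the other hand, comparison with the fixed action $a_j$ gives
$$t_j\,\sigma(x_{t_j}) \le \sum_{s \le t_j} \big(\ell_s(a_j) - \ell_s(q_s)\big) \le \gamma\gamma_j T - \kappa\gamma_j e_j.$$
Thus $e_j/T \le (\gamma + \epsilon\gamma^{-k})/\kappa + o(1)$, as $T \to \infty$. Now
$$|x_{t_k} - z| \le 2\gamma + 2\sum_j e_j/T + o(1),$$
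while $d(x_{t_k}, S) \to 0$. Hence
$$d(z,S) \le 2\gamma + 2k(\gamma + \epsilon\gamma^{-k})/\kappa.$$
If $\epsilon > 0$, choose $\gamma = \epsilon^{1/(k+1)}$. If $\epsilon = 0$, let $\gamma \to 0$. ∎

**Corollary 1.** *If $r$ is regular, then the intersection of all no-regret guarantees is the set of nested distributions.*

*Proof.* By Theorem 3, the intersection contains this set. By Theorem 2, it is contained in $S^0 \cap S^+$, on which $\nu = 0$. ∎

If the agent has two actions, then $\sigma(z) = 0$ says that neither action is regretted and that the agent is indifferent on one of the two rows. So $S^0$ is the set of nested distributions, and for regular rewards it is the strongest no-regret guarantee. With three actions, there need not be a strongest one. The following example shows this, and it also shows that the exponent in Theorem 2 cannot be improved.

**Proposition 1.** *Let $A = \{1,2,3\}$, $A' = \{0,1\}^3$, and $r(a,y) = y_a$. Then the set of nested distributions is not approachable. Neither is $\{z \mid \sigma(z) \ge c\,\nu(z)^\alpha\}$, for any $c > 0$ and $0 < \alpha < 2$.*

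*Proof.* Let $S$ be a no-regret guarantee, and let $0 < \gamma \le 1/4$. The opponents play a mixed action $p$ with expected rewards $(1, 0, 1-\gamma^2)$ for $T$ rounds. They then play $p'$, with expected rewards $(0, 1, 1-\gamma)$, for $T$ rounds. In the first phase, a rule for $S$ must put all but $o(T)$ of its weight on action 1. Letting $T \to \infty$, we find that $S$ contains $z = \frac12 \delta_1 \otimes p + \frac12 q \otimes p'$, for some $q = (q_1,q_2,q_3)$. The best fixed action is 3, and
$$0 \le 2\sigma(z) = \gamma + \gamma^2 - q_1 - \gamma q_3 \le \gamma q_2 + \gamma^2.$$
In particular, $q_2 + q_3 \ge 1/2$. Next,
$$2\ell(3,z_3) = \gamma q_3, \qquad 2\ell(1,z_2) = q_2, \qquad 2\ell(2,z_1) \ge 1 - q_1 \ge q_2.$$
However the actions are ordered, it follows that $2\nu(z) \ge \max\{q_2, \gamma q_3\} \ge \gamma/4$.

Thus, for every small $\gamma$, the set $S$ contains a point with $\nu \ge \gamma/8$ and $\sigma \le 5\gamma\nu$. This point is not nested. If it satisfied $\sigma \ge c\nu^\alpha$, we would have $5\gamma \ge c\min\{1, (\gamma/8)^{\alpha-1}\}$, which fails for small $\gamma$. ∎

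## 4 Nonlinear Maps

We now turn to the guarantees defined by maps. Given a continuous map $\phi : \Delta(A) \to \Delta(A)$, define $v_\phi : \mathbb{R}_+^A \to \mathbb{R}^A$ by
$$v_\phi(m) = |m|\,\phi(m/|m|) - m, \qquad v_\phi(0) = 0.$$
This function is continuous and positively homogeneous, and $|v_\phi(m)| \le 2|m|$. Let $z^y = z(\cdot,y)$ denote the $y$th column of $z$. The *regret* of $z$ against $\phi$ is
$$\rho_\phi(z) = \sum_{y \in A'} v_\phi(z^y)\cdot r(\cdot,y). \tag{4}$$
That is, $\phi$ is applied to each column of $z$, as in Equation 8 of [9], and $\rho_\phi$ is the resulting change in reward. For linear $\phi$, this is the usual regret. Let
$$S_\Phi = \{z \mid \rho_\phi(z) \le 0 \text{ for all } \phi \in \Phi\}.$$
This set is unaffected by positive affine changes of $r$, so in this section rewards may be any real numbers.

**Definition 4.** *A set $\Phi$ of continuous maps is* learnable *iff $S_\Phi$ is approachable for every finite set $A'$ and every reward function $r$.*

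**Theorem 4.** *A nonempty set $\Phi$ of continuous maps, finite or infinite, is learnable iff there is a nonempty closed convex set $K \subseteq \Delta(A)$ such that*

1. *every $\phi \in \Phi$ is affine on $K$, and*
2. *every finite convex combination of elements of $\Phi$ has a fixed point in $K$.*

For linear maps, one may take $K = \Delta(A)$, which recovers Theorem 3 of [9] for finite games. In general the maps need not send $K$ into itself. On $K$, they define an improper regret problem in the sense of Dann et al. [5]. The content of the theorem is that no other nonlinear sets are learnable.

Necessity rests on the following lemma. For finite $\Phi$ and $w \in \Delta(\Phi)$, write $v_w = \sum_\phi w_\phi v_\phi$ and $\rho_w = \sum_\phi w_\phi \rho_\phi$.

**Lemma 3.** *Let $\Phi$ be finite and learnable, and let $w_1, w_2, \ldots \in \Delta(\Phi)$. Then there exist $h_1, h_2, \ldots \in \Delta(A)$ such that*
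$$v_{w_j}(m + \mu h_j) = v_{w_j}(m),$$
*for all $j$, all $\mu \ge 0$, and all nonnegative combinations $m$ of $h_1, \ldots, h_{j-1}$.*

The idea is that the opponents can store the agent's past play in two columns with opposite rewards. As long as the two columns are equal, their contributions to Equation 4 cancel. If the agent later plays something that would change $v_w$ when added to the stored play, the opponents add it to just one of the columns.

*Proof.* For a sequence $s = (s_1, \ldots, s_j)$ in $\Delta(A)$, and a vector $c$ of positive rationals with at least $j-1$ entries, let
$$D(s,c) = v_{w_j}\Big(\sum_{i<j} c_i s_i + s_j\Big) - v_{w_j}\Big(\sum_{i<j} c_i s_i\Big).$$
By homogeneity and continuity, it suffices to find an infinite sequence all of whose prefixes satisfy $D(s,c) = 0$ for all $c$. Suppose there is none.

Given $J$, $\epsilon > 0$, and a finite set $X \subset \mathbb{Q}_{>0}^J$, call a sequence of length at most $J$ *good* iff all its nonempty prefixes $s$ satisfy $|D(s,c)| \le \epsilon$ for all $c \in X$. By the compactness of $\Delta(A)^{\mathbb N}$, we can choose $J$, $\epsilon$, and $X$ so that no sequence of length $J$ is good.

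*The game.* Let $M = 1 + \max_{c \in X}|c|$. Choose $\eta > 0$ such that $|v_w(m) - v_w(m')| \le \epsilon/4$, for all $w$, whenever $|m|, |m'| \le M$ and $|m - m'| \le M\eta$. Let $Q$ be a finite $\eta$-net of $\Delta(A)$ in the $\ell_1$ norm. The *type* of a mixed action is a nearest point of $Q$.

Call a sequence over $Q$, of length at most $J$, *terminal* iff it is not good but its proper prefixes are. Every good sequence over $Q$ extends to a terminal one. For each terminal $s$, fix $c(s) \in X$ and $u(s) \in \{-1,1\}^A$ such that $D(s,c(s))\cdot u(s) > \epsilon$. Choose integers $n_1, \ldots, n_J$ in turn, so that
$$n_j\,\epsilon/2 \ \ge\ 1 + 4M|Q|\,(1 + n_1 + \cdots + n_{j-1}). \tag{5}$$
For each terminal $s$ of length $j$, give the opponents $n_j$ *pairs* of actions $(y^+, y^-)$, with $r(\cdot, y^{\pm}) = \pm u(s)$. These actions make up the finite set $A'$. Since $\Phi$ is learnable, Lemma 1 provides a rule for $S_\Phi$ in this game.

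*The opponents' play.* Let $T$ be a large common multiple of the denominators in $X$. The opponents proceed in phases. In phase $j$ they hold a good sequence $s$ of length $j-1$, initially the empty sequence. In each round they compute the type $b$ of $q_t$, and act as follows.

(a) Suppose $(s,b)$ is good. They select a pair that belongs to some terminal extension $s'$ of $(s,b)$ and has been used fewer than $2T c_j(s')$ times in this phase. They play its two actions with weight $1/2$ each. If no such pair is left afterwards, they append $b$ to $s$ and begin phase $j+1$.

(b) Suppose $(s,b)$ is terminal. They select the first pair belonging to $(s,b)$ that has been used fewer than $T$ times in this phase, and play its action $y^+$. If no such pair is left afterwards, they halt.

No action receives total weight greater than $MT$, and no good sequence has length $J$. So the opponents halt in some phase $j \le J$, at a time $t$ with $T \le t \le M|A'|T$.

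*The regret.* Let $w = w_j$. For each pair, let $m^+$ and $m^-$ be its two columns in $t x_t/T$. By homogeneity,
$$\frac tT\,\rho_w(x_t) = \sum_{\text{pairs}} \big(v_w(m^+) - v_w(m^-)\big)\cdot r(\cdot,y^+).$$
We divide the pairs into three groups.

A pair that was never used in case (b) has $m^+ = m^-$, and contributes zero.

Next, consider a pair that was used $T$ times in case (b) of the last phase, and let $s'$ be its terminal sequence. In each phase $i < j$, both its actions received weight $Tc_i(s')$, in rounds of type $s_i'$. Hence $m^-$ is within $M\eta$ of $\sum_{i<j} c_i(s')s_i'$, and $m^+$ is within $M\eta$ of this sum plus $s_j'$. By the choice of $\eta$ and $u(s')$, the pair contributes at least $\epsilon/2$. There are at least $n_j$ such pairs.

The remaining pairs were used in case (b) of an earlier phase, or were left unfinished in case (b) of the last phase. There are at most $|Q|(n_1 + \cdots + n_{j-1} + 1)$ of them, and each contributes at least $-4M$.

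By Equation 5, the sum is at least 1, so $\rho_w(x_t) \ge 1/(M|A'|)$. But $\max_\phi \rho_\phi$ is continuous, and is at most zero on $S_\Phi$, while $d(x_t, S_\Phi) \to 0$ as $T \to \infty$. This is a contradiction. ∎

*Proof (Theorem 4).* Suppose $K$ exists, and fix $r$ and $p \in \Delta(A')$. For any finite $\Psi \subseteq \Phi$, the minimax theorem and the two properties of $K$ give
$$\min_{q \in K}\ \max_{w \in \Delta(\Psi)} v_w(q)\cdot r(\cdot,p) = \max_{w \in \Delta(\Psi)}\ \min_{q \in K}\ v_w(q)\cdot r(\cdot,p) \le 0.$$
By compactness, some $q \in K$ satisfies
$$v_\phi(q)\cdot r(\cdot,p) \le 0 \quad \text{for all } \phi \in \Phi. \tag{6}$$
Let a rule with foresight answer each $p_t$ with such a $q_t$. Each $v_\phi$ is additive on the cone generated by $K$, so $t\rho_\phi(x_t) = \sum_{s \le t} v_\phi(q_s)\cdot r(\cdot,p_s) \le 0$. By Lemma 2, $S_\Phi$ is approachable.

Conversely, let $\Phi$ be learnable, and assume first that it has $n < \infty$ elements. Apply Lemma 3 to a sequence $(w_j)$ that accumulates at every point of $\Delta(\Phi)$. Let $H$ be the closed convex cone generated by all the $h_j$. Given $w$, take a subsequence along which $w_j \to w$ and $h_j$ converges, say to $h(w) \in H \cap \Delta(A)$. By continuity,
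$$v_w(m + \mu h(w)) = v_w(m) \quad \text{for all } m \in H,\ \mu \ge 0. \tag{7}$$
Taking $m = 0$ shows that $v_w(h(w)) = 0$. Now define
$$K = \{q \in H \cap \Delta(A) \mid v_\phi(m + \mu q) = v_\phi(m) + \mu v_\phi(q) \text{ for all } \phi \in \Phi,\ m \in H,\ \mu \ge 0\}.$$
This set is closed. Applying the defining identity twice shows that $K$ is convex and that every $\phi$ is affine on it. It remains to find, for each $w$, a zero of $v_w$ in $K$.

Choose $w^1, w^2, \ldots \in \Delta(\Phi)$ converging to $w$, such that any $n$ of them are linearly independent. Passing to a subsequence, assume that $h(w^i) \to q$. Then $q \in H \cap \Delta(A)$ and $v_w(q) = 0$.

For $h \in H$, define the difference operator $(\nabla_h f)(m) = f(m+h) - f(m)$ on functions with domain $H$. These operators commute. Fix $\mu \ge 0$. Each $v_\phi$ is a linear combination of $v_{w^{i+1}}, \ldots, v_{w^{i+n}}$, so Equation 7 implies
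$$\nabla_{\mu h(w^{i+1})} \cdots \nabla_{\mu h(w^{i+n})}\, v_\phi = 0.$$
Letting $i \to \infty$, we obtain $(\nabla_{\mu q})^n v_\phi = 0$. Hence, for $m \in H$, the sequence $v_\phi(m + k\mu q)$, $k = 0, 1, 2, \ldots$, is a polynomial in $k$. It grows at most linearly, so it is affine in $k$. Its slope is $\lim_k v_\phi(m/k + \mu q) = \mu v_\phi(q)$. Taking $k = 1$ shows that $q \in K$.

Finally, let $\Phi$ be infinite. Each finite subset $\Psi$ is learnable, so the family of sets $K$ that have both properties for $\Psi$ is nonempty. This family is closed in the Hausdorff metric, and it shrinks as $\Psi$ grows. The nonempty closed convex subsets of $\Delta(A)$ form a compact space, so some $K$ belongs to all these families. ∎

**Corollary 2.** *Let $\Phi$ be a learnable set of continuous maps such that $S_\Phi$ is a no-regret guarantee for every reward function, as is the case if $\Phi$ includes the constant maps. Then every $\phi \in \Phi$ is linear, and $S_\Phi$ contains every distribution with no internal regret.*

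*Proof.* Given $a \in A$, choose $r$ and $p$ so that $a$ is the unique best reply to $p$. By Equation 6, $q \otimes p \in S_\Phi$ for some $q \in K$. Since $\sigma(q \otimes p) \ge 0$, we have $q = \delta_a$. Thus $K = \Delta(A)$, and every $\phi$ is linear. For linear $\phi$,
$$\rho_\phi(z) = \sum_a \big(r(\phi(\delta_a), z_a) - r(a,z_a)\big),$$
which is at most zero if each action is a best reply to its own row. ∎

## 5 Nested Equilibrium

In this section, we consider a finite game in which player $i$ has actions $A_i$ and reward function $r_i$. We apply the preceding definitions to player $i$ by taking $A = A_i$ and $A' = \prod_{j \ne i} A_j$. If each player $i$ keeps a guarantee $S_i$, then by compactness the empirical distribution converges to $\bigcap_i S_i$, almost surely.

**Definition 5.** *A joint distribution is a* nested equilibrium *iff it is nested for every player.*

**Theorem 5.** *Let $z$ be a joint distribution in a finite game.*

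1. *If $z$ is not a nested equilibrium, then some player has an algorithm with a no-regret guarantee under which $\liminf_t d(z_t,z) > 0$, almost surely, however the others play.*
2. *If $z$ is a nested equilibrium and every $r_i$ is regular, then for any no-regret guarantees $S_i$ there are algorithms that keep these guarantees and whose joint empirical distribution converges to $z$.*

*Proof.* If $z$ is not nested for player $i$, then it lies outside one of that player's two closed sets $S^0$ and $S^+$. By Theorem 2, the player can approach this set.

For the second claim, Theorem 1 provides B-sets $B_i \subseteq S_i$. These are themselves no-regret guarantees, so by Theorem 3 they all contain $z$. Fix a sequence of action profiles whose empirical distribution is within $O(1/t)$ of $z$. For example, at each time $t$ take the profile whose count lags furthest behind its entry in $tz$.

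Let player $i$ follow this sequence until some other player departs from it, and from then on choose $q_t$ by Equation 1 for $B_i$. Up to and including the round of the departure, $t\,d(x_t,B_i)$ is bounded by a constant that does not depend on when the departure occurs. Afterwards, Equation 2 applies. As in Lemma 1, this algorithm keeps the guarantee $S_i$. When all players use these algorithms, no one departs. ∎

Thus, for regular rewards, the nested equilibria are exactly the outcomes that no argument from no-regret guarantees can exclude. We next compare them with the classical solution concepts. Recall that a two-player game is *nondegenerate* iff no mixed action has more pure best replies than the size of its support.

**Proposition 2.** *Every Nash equilibrium is a nested equilibrium, and every nested equilibrium is a correlated equilibrium. In a two-player game, every nested equilibrium $z$ has a column and a row that, once normalized, form a Nash equilibrium. If the game is nondegenerate, this Nash equilibrium has the same supports as the marginals of $z$.*

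*Proof.* At a Nash equilibrium, a player's conditional beliefs all coincide, and every action played is a best reply to them. In a nested distribution, every action is a best reply to its own conditional belief.

Now let there be two players, and let $I$ and $J$ be the supports of the marginals of $z$. Let $p$ be the first player's belief conditional on the first action of $I$ in its nested order. Let $q$ be the corresponding belief of the second player. Every action in $I$ is a best reply to $p$, and every action in $J$ is a best reply to $q$. Since $q$ is supported in $I$ and $p$ in $J$, the pair $(q,p)$ is a Nash equilibrium. In a nondegenerate game,
$$|I| \le |\mathrm{supp}\,p| \le |J| \le |\mathrm{supp}\,q| \le |I|. \qquad ∎$$

So in a nondegenerate two-player game, a correlated equilibrium can be ruled out whenever its marginal supports are not those of a Nash equilibrium. If all the Nash equilibria of such a game are pure, they are its only nested equilibria.

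In general, however, the gap between nested and Nash equilibrium cannot be closed. Consider the $2 \times 2$ game in which both players earn 1 if their actions match, and 0 otherwise, together with the correlated equilibria
$$z = \begin{pmatrix} 1/2 & 0 \\ 0 & 1/2 \end{pmatrix}, \qquad z' = \begin{pmatrix} 1/3 & 1/3 \\ 0 & 1/3 \end{pmatrix}.$$
The first is not nested, so either player can rule it out. The second is nested, since the players are indifferent on the first row and the second column, respectively. All three Nash equilibria of the game are symmetric matrices, so $z'$ lies outside their convex hull. The rewards are regular. By Theorem 5, no choice of no-regret guarantees implies convergence to the convex hull of the Nash equilibria of this game.

Finally, we return to maps. Given sets $\Phi_i$ of continuous maps, call $z$ a *Φ-equilibrium* iff $z \in S_{\Phi_i}$ for all players $i$. For linear maps, this is the definition in [9].

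**Proposition 3.** *In a two-player game, let each $\Phi_i$ consist of all continuous maps. Then every Nash equilibrium is a Φ-equilibrium, and every Φ-equilibrium is a convex combination of Nash equilibria.*

*Proof.* For the first claim, note that $\rho_\phi(q \otimes p) = r(\phi(q),p) - r(q,p)$.

Let $z$ be a Φ-equilibrium. Group its nonzero rows into classes of proportional rows, and likewise its columns. For a row class $I$ and a column class $J$, let $q^I$ and $p^J$ be the marginals of $z$ conditioned on $I$ and on $J$. Then
$$z = \sum_{I,J} z(I \times J)\; q^I \otimes p^J.$$
Distinct column classes have distinct normalized columns. A continuous map can therefore replace the normalized column of $J$ by a best reply to $p^J$, while fixing all the others. Since this does not increase the first player's reward, every action in the support of that column is a best reply to $p^J$. In particular, if $z(I \times J) > 0$, then $q^I$ is a best reply to $p^J$. By symmetry, $p^J$ is then a best reply to $q^I$. ∎

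Nonlinear maps therefore define solution concepts far tighter than correlated equilibrium. But by Corollary 2, if the sets $\Phi_i$ are learnable and imply no-external-regret in every game, then every correlated equilibrium is a Φ-equilibrium.

## 6 Conclusion

We have determined how far nonlinear no-regret guarantees can go in finite games. Continuous maps, extended to joint distributions column by column, are learnable for all rewards only if they are affine on a convex set to which the agent can confine its play. General nonlinear guarantees do go beyond correlated equilibrium. For regular rewards, the distributions that survive all of them are the nested equilibria.

Two questions remain. Our guarantees were required to imply only no-external-regret, and we have not characterized the distributions common to all guarantees that imply no-internal-regret. Also, Proposition 1 shows that a strongest no-regret guarantee need not exist, and it would be interesting to classify the minimal ones.
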